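# A Trichotomy for the Statistical Query Complexity of Learning over Finite Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lines in the plane over a finite field are easy to learn from statistical queries (SQs) when the distribution of points is known, and hard when it is not (Feldman, 2017). We ask which other algebraic classes behave in this way, and answer the question for every class defined over $\mathbb F_q$ by a fixed first-order formula.

Measure the cost of an algorithm by its number of queries times its estimation complexity. If the class is a Boolean combination of boundedly many equality tests, it can be learned at a cost independent of $q$. Otherwise even weak distribution-independent learning has cost $\Omega(q)$. Knowing the distribution restores constant cost when the VC dimension is bounded. When it is not, some fixed distribution has cost $\Omega(q)$. Both lower bounds are optimal.

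The main tool is an optimal $O(q^{-1/2})$ spectral bound for algebraic graphs of any density. We obtain the same gap for sign-rank, margin complexity, randomized communication and private learning.

## 1 Introduction

A statistical query algorithm [Kea98] sees its input distribution $D$ only through estimates of expectations $D[\phi]\doteq\mathbf E_{x\sim D}[\phi(x)]$. The oracle $\mathrm{VSTAT}(n)$ of [FGR+17] gives these estimates with the accuracy that $n$ samples would provide. We say that an algorithm making $t$ queries to this oracle has *cost* $tn$.

Feldman [Fel17] characterized SQ complexity by a statistical dimension. His main example is the class $\mathsf{Line}_p$ of indicators of lines in $\mathbb F_p^2$. For each fixed marginal distribution it can be learned with a constant number of queries of constant tolerance. For an unknown marginal its complexity is polynomial in $p$, and so exponential in the length of an example.

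The proof uses the exact intersection pattern of lines. It does not apply to a general family of curves or surfaces, and some algebraic classes, such as point functions, are easy. This leads to our question.

> Which algebraic concept classes over finite fields can be learned from statistical queries? Can any of them have complexity strictly between that of points and that of lines?

We show that equality tests account for all the easy classes, and that there is nothing in between.

### 1.1 Prior work

Weak SQ learning under a fixed marginal was characterized in [BFJ+94], and distribution-independent learning in [Fel17]. The dimension in [Fel17] is a supremum over reference distributions and over measures on inputs. These have to be found separately for each class.

The closest results concern particular geometries. Feldman and Ghazi [FG17] extended the lower bound from lines to hyperplanes. Lines and projective spaces also give lower bounds for private learning [FX15] and sign-rank [AMY16]. We are not aware of an earlier classification of algebraic classes for any of these measures.

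The closest general result is Tao's algebraic regularity lemma [Tao15], extended to all characteristics in [PS13]. It partitions a definable bipartite graph into boundedly many pieces that are quasirandom with error $O(q^{-1/4})$ relative to the *complete* graph. It therefore treats a sparse graph, such as point–line incidence, as empty. We need an error relative to the density of the graph itself, and we obtain the exponent $1/2$. We follow Tao in using ultraproducts and in passing to finite covers to make Galois actions independent.

Our division into equality tests and everything else is modeled on the distinction between weakly normal theories and pseudoplanes in model theory [HP87]. That distinction is qualitative and carries no bound on complexity.

### 1.2 Overview of results

Let $\Phi(a,z,c)$ be a first-order formula in the language of rings, where $a,z,c$ are tuples of variables. Thus $\Phi$ is built from polynomial equations using Boolean connectives and quantifiers. Fix a field $\mathbb F_q$ and a value of the coefficients $c$. The class *defined by* $\Phi$ consists of the functions $f_a$, where $f_a(z)=1$ if $\Phi(a,z,c)$ holds and $f_a(z)=-1$ otherwise.

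A class $\{f_a\}$ is *$K$-equational* if there are arbitrary maps $u_j,v_j$ and a function $g:\{0,1\}^K\to\{\pm1\}$ such that
$$f_a(z)=g\big([u_1(a)=v_1(z)],\ldots,[u_K(a)=v_K(z)]\big).$$
All algorithms may be randomized and must succeed with probability $2/3$.

**Theorem 1.1.** *For every formula $\Phi$ there is a constant $K$ such that every class defined by $\Phi$, over any finite field $\mathbb F_q$, has one of the following types.*

- **I.** *The class is $K$-equational. It can be learned distribution-independently to error $\epsilon$ with $\lceil 6K/\epsilon\rceil^K$ non-adaptive queries of tolerance $\epsilon/4$.*
- **II.** *The class has VC dimension at most $K$. For every fixed marginal it can be learned to error $\epsilon\le1/2$ with $(1/\epsilon)^{O(K)}$ queries of tolerance $\epsilon/4$. However, a distribution-independent learner that achieves error $1/2-\gamma$ with $t$ queries to $\mathrm{VSTAT}(n)$ satisfies*
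$$tn+\gamma^{-2}\ge q/K.\tag{1}$$
- **III.** *Inequality (1) holds. In addition, there is a fixed marginal for which learning to error $1/K$ requires $tn\ge q/K$.*

For large $q$ the types are mutually exclusive. The table gives the cost at a small constant error.

| Type | Example | Worst known marginal | Unknown marginal |
|---|---|---|---|
| I | $z=a$ | $O(1)$ | $O(1)$ |
| II | $z_2=a_1z_1+a_2$ | $O(1)$ | $\Omega(q)$ |
| III | $\exists y\ (y^2=z+a)$, $q$ odd | $\Omega(q)$ | $\Omega(q)$ |

The last two examples can be learned at cost $O(q)$, so the bounds are optimal. The formula is fixed while $q$ grows, and our proof gives no explicit value of $K$.

**Finding hard distributions:** Suppose that equality tests do not determine the label. A compactness argument then produces a positive and a negative pair $(a,z)$ that no such test distinguishes. We fix all the algebraic information shared by $a$ and $z$. The two pairs now sweep out two bipartite graphs on the same vertices, one with only positive edges and one with only negative edges. If both are expanders, the examples of a random concept look like randomly labeled points (Section 5).

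**Expansion:** The correlation of two random concepts need not be small, since two curves in a space of high dimension are usually disjoint. We consider longer walks instead. When the endpoints of an edge share no algebraic information, a walk of bounded length mixes after passing to finite covers (Section 4.3).

**The optimal exponent:** Mixing in $L$ steps gives only the spectral bound $q^{-1/(2L)}$. By Deligne's theorem, the even moments of the singular values grow over extension fields with *integer* exponents. Any power saving therefore improves to a saving of $q^{-1/2}$ per step. A bound of Bombieri brings this back to $\mathbb F_q$ with the loss of a constant factor (Section 4.2).

### 1.3 Applications

**Other complexity measures:** For type I, margin complexity, sign-rank, randomized communication complexity and the sample complexity of pure differentially private learning are all bounded. For the other types, the first two are $\Omega(\sqrt q)$ and the last two are $\Theta(\log q)$. These measures differ for general classes. For example, SQ complexity and sign-rank are separated in [Pat26].

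**A test for hardness:** By the theorem, any superconstant lower bound improves to $\Omega(q)$. For example, counting incidences shows that every definable family of $\omega(q)$ distinct irreducible plane curves of bounded degree satisfies (1).

## 2 Preliminaries

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\mathbf 1$ for an all-ones matrix. The alternating product $NN^\top N\cdots$ with $m$ factors is denoted by $N^{[m]}$.

### 2.1 Statistical queries

Given $\phi$ with values in $[0,1]$ and mean $p=D[\phi]$, the oracle $\mathrm{VSTAT}(n)$ returns a value within $\max\{1/n,\sqrt{p/n}\}$ of $p$. This is the version used in [Fel17]. As observed there, any $v$ with $|\sqrt v-\sqrt p|\le1/(3\sqrt n)$ is a valid answer.

**Definition 2.1.** A *$(\lambda,\rho)$-hard family* for a class $\mathcal C$ consists of the following.

- A finitely supported probability measure $\mu$ on pairs $(f,D)$, where $f\in\mathcal C$ and $D$ is a distribution of examples labeled by $f$.
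- A reference distribution $D_0$ whose marginal $P$ has rational weights. Its label is independent of the point and takes each value with probability at least $\rho$.

We require that for every real function $\phi$,
$$\mathbf E_\mu\big(D[\phi]-D_0[\phi]\big)^2\le\lambda^2D_0[\phi^2].\tag{2}$$
The family has *fixed marginal* if every $D$ in it has marginal $P$.

Condition (2) bounds the weighted spectral norm of [Fel17]. The following consequence is standard.

**Lemma 2.2.** *Suppose an algorithm makes $t$ queries to $\mathrm{VSTAT}(n)$ and achieves error at most $\rho-\gamma$ on every member of a $(\lambda,\rho)$-hard family. Then $9tn+\gamma^{-2}\ge2/(3\lambda^2)$.*

*Proof.* Fix the coins and answer each query $\phi$ with $D_0[\phi]$. The queries and the output $h$ of this run do not depend on $D$. Since $D_0[\phi^2]\le D_0[\phi]$, inequality (2) gives
$$\mathbf E_\mu\big(\sqrt{D[\phi]}-\sqrt{D_0[\phi]}\big)^2\le\lambda^2.$$
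So each answer is invalid for $D$ with probability at most $9n\lambda^2$.

The error of $h$ on $D_0$ is at least $\rho$. By (2), its error on $D$ is at most $\rho-\gamma$ with probability at most $\lambda^2/\gamma^2$. Against an oracle that returns $D_0[\phi]$ whenever this is valid, the success probability is thus at most $\lambda^2(9tn+\gamma^{-2})$. ∎

### 2.2 Algebraic sets

Throughout, *irreducible* means geometrically irreducible. The *locus* of a tuple over a field is the smallest closed set defined over that field that contains it. We use the following results.

**(V1)** [LW54] A constructible set of dimension $d$ has $O(Q^d)$ points over $\mathbb F_Q$. If it is locally closed, irreducible and defined over $\mathbb F_Q$, it has $Q^d(1+O(Q^{-1/2}))$ points. The constants depend only on the number of variables and on the number and degrees of the defining polynomials.

**(V2)** [EGA, 6.9.1 and 9.7.7] A morphism of finite type to an integral variety is flat over a dense open set. If its generic fiber is irreducible, so are its fibers over a dense open set.

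**(V3)** [EGA, §9] For sets defined by a bounded number of polynomials of bounded degree, being irreducible and having a given dimension are first-order conditions on the coefficients. This holds uniformly over algebraically closed fields.

**(V4)** [Dwo60, Bom78] Let $Y\subseteq\mathbb A^r$ be defined over $\mathbb F_q$ by $s$ equations of degree at most $d$. There are complex numbers $\gamma_j$ and fixed signs such that $|Y(\mathbb F_{q^\nu})|=\sum_j\pm\gamma_j^\nu$ for all $\nu\ge1$. The number of terms is at most $(4d+9)^{r+s}$.

**(V5)** (Grothendieck's trace formula and [Del80, §3.3].) For a morphism $Y'\to Y$ of varieties over $\mathbb F_q$, the number of $\mathbb F_{q^\nu}$-points in a fiber is an integer combination of trace functions of constructible $\ell$-adic sheaves on $Y$. Each of these sheaves is pointwise pure of integer weight. If $Y$ is smooth and irreducible of dimension $d$, and $\mathcal H$ is lisse and pure of weight $0$, then
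$$q^{-\nu d}\sum_{y\in Y(\mathbb F_{q^\nu})}\operatorname{tr}\mathcal H(y)=\operatorname{tr}(\mathrm{Fr}^\nu\mid\mathcal H_{\rm geo})+O(q^{-\nu/2}).$$
Here $\mathcal H_{\rm geo}$ is the space of coinvariants of the geometric fundamental group. The eigenvalues of Frobenius on it have modulus $1$.

### 2.3 Ultraproducts of finite fields

Let $F$ be a nonprincipal ultraproduct of finite fields $F_i$ with $|F_i|\to\infty$, and let $F_0$ be a countable elementary subfield. "Almost all $i$" refers to the ultrafilter. We write $b\equiv_k b'$ if the tuples $b,b'$ satisfy the same formulas in $F$ with parameters from $k$.

The field $F$ is perfect and has one extension of each degree, so $\overline F=F\,\overline{F_0}$. It is also $\aleph_1$-*saturated*: a countable set of formulas with parameters has a solution whenever each finite subset does.

Call a subfield $k\supseteq F_0$ *relatively closed* if it contains every element of $F$ that is algebraic over it. Then $k$ is perfect and $F/k$ is regular. Hence the locus over $k$ of a tuple from $F$ is irreducible, and every element of $\mathrm{Gal}(\bar k/k)$ lifts to $\mathrm{Gal}(\overline F/F)$. A lift that fixes $\overline{F_0}$ is trivial, so
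$$\bar k=k\,\overline{F_0}.\tag{3}$$

**(F)** Every set definable over $F_0$ is the projection of $Y(F)$, for a closed set $Y$ over $F_0$ whose projection has finite geometric fibers.

Indeed, by [CDM92, §2] the set is defined by a conjunction of conditions $\exists y\,(g(b,y)=0)$. To make the fibers finite, require $y=0$ when $g(b,\cdot)$ vanishes identically, and otherwise adjoin the inverse of a nonzero coefficient.

An algebraic set over $F$ gives sets over the fields $F_i$ by choosing representatives of its coefficients. By Łoś's theorem, first-order statements about its $F$-points pass to almost all $F_i$. Statements about dimension and irreducibility, including those about all fibers of a map, pass as well. This follows by applying (V3) in the ultraproduct of the fields $\overline{F_i}$.

## 3 Upper bounds

The algorithm uses hashing, as in the private learning of point functions [BNS13].

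**Lemma 3.1.** *A $K$-equational class can be learned distribution-independently to error $\epsilon$ with $\lceil6K/\epsilon\rceil^K$ non-adaptive queries of tolerance $\epsilon/4$.*

*Proof.* Let $m=\lceil6K/\epsilon\rceil$, and let $h$ map the values of the $u_j$ and $v_j$ to $[m]$ uniformly at random. For $s\in[m]^K$ consider the hypothesis
$$z\mapsto g\big([s_1=h(v_1(z))],\ldots,[s_K=h(v_K(z))]\big).$$
For $s_j=h(u_j(a))$, it differs from $f_a$ at any given point with probability at most $K/m\le\epsilon/6$. By Markov's inequality, its error is at most $\epsilon/2$ with probability at least $2/3$. Estimate the error of each hypothesis and output the best. ∎

The same selection step handles a class of VC dimension $K$ under a known marginal, since the class then has an $\epsilon/2$-cover of size $(1/\epsilon)^{O(K)}$ [Hau95].

**Remark 3.2.** Lines of a given slope form a $1$-equational class. Hashing for each slope learns all lines with $O(q/\epsilon)$ queries of tolerance $\epsilon/4$. The shifted squares form a class of only $q$ concepts, which can be tested one by one. Both examples therefore have cost $O(q)$ at constant error.

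## 4 The spectral norm of algebraic graphs

An *algebraic graph* over a perfect field $k$ consists of irreducible closed sets
$$A\subseteq\mathbb A^{r_1},\qquad B\subseteq\mathbb A^{r_2},\qquad E\subseteq A\times B\times\mathbb A^{r_3}$$
defined over $k$. Their dimensions are denoted by $d_A,d_B,d_E$. A point $(u,v,y)\in E$ is an edge between $u$ and $v$, so parallel edges are allowed. A principal open subset of $E$ is again an algebraic graph after adding one coordinate.

The graph has *complexity at most $M$* if $r_1+r_2+r_3\le M$ and each of the three sets is defined by at most $M$ equations of degree at most $M$.

For odd $L$, let $W_L=E\times_BE\times_A\cdots\times_AE$ be the set of walks with $L$ edges from $A$ to $B$. Its expected dimension is
$$\omega=Ld_E-\tfrac{L-1}{2}(d_A+d_B).$$

**Definition 4.1.** The graph is *mixing* if for some odd $L$ there is an open set $W'\subseteq W_L$, defined over $k$, with the following properties.

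1. Every fiber of the endpoint map $W'\to A\times B$ is empty or irreducible of dimension $\omega-d_A-d_B$. The empty fibers lie over a proper closed subset.
2. Every fiber of $W_L\setminus W'$ over $A$ has dimension less than $\omega-d_A$. Every fiber over $B$ has dimension less than $\omega-d_B$.

Over a finite field, the *adjacency matrix* $N$ counts the rational edges between each pair of rational vertices.

**Theorem 4.2.** *A mixing graph of complexity at most $M$ over $\mathbb F_q$ satisfies*
$$\big\|N-q^{d_E-d_A-d_B}\mathbf 1\big\|\le\frac{2(4M+9)^{3M}}{\sqrt q}\cdot q^{d_E-(d_A+d_B)/2}.$$

The last factor is the order of the top singular value of $N$.

For the proof, let $Q=q^\nu$ and let $N_\nu$ be the adjacency matrix over $\mathbb F_Q$. Put
$$\Delta_\nu=N_\nu-Q^{d_E-d_A-d_B}\mathbf 1,\qquad s=2d_E-d_A-d_B.$$

### 4.1 A weak bound

**Lemma 4.3.** *For a fixed mixing graph, $\|\Delta_\nu\|=O(Q^{s/2-1/(2L)})$ as $\nu\to\infty$.*

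*Proof.* Let $T=Q^{-s/2}N_\nu$ and $J=Q^{-(d_A+d_B)/2}\mathbf 1$, so that $T-J=Q^{-s/2}\Delta_\nu$. The matrix $N_\nu^{[L]}$ counts walks. Write it as $N'+N''$, where $N'$ counts the walks in $W'$. Note that $Ls/2=\omega-(d_A+d_B)/2$.

By (V1), the entries of $N'$ are $Q^{\omega-d_A-d_B}(1+O(Q^{-1/2}))$, except for $O(Q^{d_A+d_B-1})$ entries that are zero. Hence
$$\|Q^{-Ls/2}N'-J\|_F=O(Q^{-1/2}).$$
The nonnegative matrix $N''$ has row sums $O(Q^{\omega-d_A-1})$ and column sums $O(Q^{\omega-d_B-1})$. Its norm is at most the geometric mean of these bounds, which is $O(Q^{Ls/2-1})$. Therefore $\|T^{[L]}-J\|=O(Q^{-1/2})$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $T$. The matrix $T^{[L]}$ has the same singular vectors, with singular values $\sigma_j^L$. Since $J$ has rank one and norm $1+O(Q^{-1/2})$, we get
$$\sigma_1=1+O(Q^{-1/2}),\qquad\sigma_2=O(Q^{-1/(2L)}).$$
Thus $\|T-T^{[L]}\|=\max_j|\sigma_j-\sigma_j^L|=O(Q^{-1/(2L)})$. The triangle inequality completes the proof. ∎

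### 4.2 The optimal exponent

A *counting function* on a variety $Y$ over $\mathbb F_q$ is a sequence of functions $t_\nu$ on $Y(\mathbb F_{q^\nu})$ of the form
$$t_\nu(y)=\sum_jc_j\,q^{\nu r_j}\,\big|(Y_j)_y(\mathbb F_{q^\nu})\big|.$$
Here the sum is finite, $c_j,r_j\in\mathbb Z$, and $(Y_j)_y$ is the fiber of a morphism $Y_j\to Y$. The next lemma is a form of the orthogonality of trace functions (cf. [Kat05, Ch. 1]).

**Lemma 4.4.** *For every counting function,*
$$h\doteq\limsup_{\nu\to\infty}\ \log_{q^\nu}\sum_yt_\nu(y)^2$$
*is an integer or $-\infty$.*

*Proof.* By (V5), $t$ is an integer combination of trace functions of pure sheaves of integer weights. The factors $q^{\nu r_j}$ are Tate twists. Partition $Y$ into smooth connected strata on which all these sheaves are lisse. Since $h$ is the maximum of its values on the strata, we may assume that there is one stratum, of dimension $d$.

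We may also assume that it is irreducible. If its field of constants is $\mathbb F_{q^e}$, it has points only when $e\mid\nu$. Viewing it over that field divides each sum by $e$ and does not change $h$.

Pass to composition factors and cancel. This gives $t=\sum_{\mathcal F}m_{\mathcal F}\operatorname{tr}\mathcal F$, with nonzero integers $m_{\mathcal F}$ and pairwise non-isomorphic simple lisse sheaves $\mathcal F$. If the sum is empty, then $h=-\infty$. Otherwise let $w$ be the largest weight that occurs, and let $t'$ be the part of weight $w$. Then
$$t'_\nu=O(q^{\nu w/2}),\qquad t_\nu-t'_\nu=O(q^{\nu(w-1)/2}).$$
In particular $h\le d+w$.

For $\mathcal F,\mathcal G$ of weight $w$ we have
$$\operatorname{tr}\mathcal F\cdot\overline{\operatorname{tr}\mathcal G}=q^{\nu w}\operatorname{tr}(\mathcal F\otimes\mathcal G^\vee).$$
Apply (V5) to $\mathcal H=\mathcal F\otimes\mathcal G^\vee$ and average over $\nu$. The averages converge to the multiplicity of the eigenvalue $1$ on $\mathcal H_{\rm geo}$. A tensor product of semisimple representations in characteristic zero is semisimple, so this is the multiplicity of the trivial representation in $\mathcal H$. By Schur's lemma it is $1$ if $\mathcal F\cong\mathcal G$ and $0$ otherwise.

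Consequently, the averages over $\nu$ of $q^{-\nu(d+w)}\sum_y|t'_\nu(y)|^2$ converge to a nonempty sum of squares $m_{\mathcal F}^2$, which is at least $1$. The contribution of $t-t'$ has lower order. Hence $h=d+w$. ∎

*Proof of Theorem 4.2.* For $m\ge1$ let
$$H_m(\nu)=\|\Delta_\nu^{[m]}\|_F^2=\operatorname{tr}(\Delta_\nu\Delta_\nu^\top)^m,\qquad h_m=\limsup_\nu\log_{q^\nu}H_m(\nu).$$
Expanding the product shows that the entries of $\Delta_\nu^{[m]}$ form a counting function on $A\times A$ or $A\times B$. By Lemma 4.4, $h_m\in\mathbb Z\cup\{-\infty\}$.

We have $H_{m+1}(\nu)\le\|\Delta_\nu\|^2H_m(\nu)$, so Lemma 4.3 gives $h_{m+1}\le h_m+s-1/L$. By integrality, $h_{m+1}\le h_m+s-1$. Therefore
$$h_m\le h_1+(m-1)(s-1).\tag{4}$$

Now expand the trace. It is a sum of $2^{2m}$ terms of the form $\pm q^{\nu r}|Y(\mathbb F_{q^\nu})|$. Each $Y$ parametrizes a cyclic sequence of $2m$ vertices, together with edges between some consecutive pairs. It is defined by at most $4mM$ equations of degree at most $M$ in at most $2mM$ variables. By (V4),
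$$H_m(\nu)=\sum_jc_j\gamma_j^\nu,\qquad\sum_j|c_j|\le C^{2m},\qquad C=2(4M+9)^{3M}.$$
After merging terms, the $\gamma_j$ are distinct and the $c_j$ are nonzero. The poles of $\sum_\nu H_m(\nu)x^\nu$ then show that $\max_j|\gamma_j|=q^{h_m}$. Taking $\nu=1$ gives
$$\|\Delta_1\|^{2m}\le H_m(1)\le C^{2m}q^{h_m}.$$
Apply (4), take $2m$-th roots and let $m\to\infty$. We obtain $\|\Delta_1\|\le Cq^{(s-1)/2}$. ∎

### 4.3 A criterion for mixing

We work in an algebraically closed field $\Omega$ of infinite transcendence degree over a perfect field $k$. For a finite tuple $b$, let $\overline{k(b)}$ be the algebraic closure of $k(b)$ in $\Omega$, and put
$$G(b)=\mathrm{Aut}\big(\overline{k(b)}/\bar k(b)\big).$$
We recall two facts from field theory.

- If $b$ is part of $w$, then restriction $G(w)\to G(b)$ has open image. It is onto exactly when the projection between the two loci over $\bar k$ has irreducible generic fiber.
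- If $b$ and $b'$ are algebraically independent of each other over $k$, then $G(b,b')\to G(b)\times G(b')$ is onto.

Let $w$ be a tuple containing $a$ and $z$. The condition that $a$ and $z$ share no algebraic information is
$$\overline{k(a)}\cap\overline{k(z)}=\bar k.\tag{5}$$

We construct a *generic walk* from copies of the edge $w$. Put $\sigma_0=\mathrm{id}$, $w_0=w$ and $v_0=a$. For $i\ge1$, let $v_i$ be $\sigma_{i-1}(z)$ if $i$ is odd and $\sigma_{i-1}(a)$ if $i$ is even. Choose an automorphism $\tau_i$ of $\Omega$ that fixes $\overline{k(v_i)}$ and moves $w_{i-1}$ to a tuple $w_i$ independent of $w_0,\ldots,w_{i-1}$ over $k(v_i)$. Set $\sigma_i=\tau_i\sigma_{i-1}$. Then $w_i=\sigma_i(w)$ joins $v_i$ to $v_{i+1}$.

The first part of the next lemma is a standard canonical base argument from stability theory.

**Lemma 4.5.** *Assume (5).*

1. *The tuples $v_0$ and $v_m$ are independent over $k$ whenever $m\ge\operatorname{trdeg}k(a)/k$.*
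2. *The image of $G(w)$ in $G(a)\times G(z)$ is open.*

*Proof.* Let $Y_i$ be the locus of $v_0$ over $\overline{k(v_i)}$. Since $v_0$ and $v_{i+1}$ are independent over $k(v_i)$, this is also the locus of $v_0$ over $\overline{k(v_i,v_{i+1})}$. Hence $Y_i\subseteq Y_{i+1}$.

If equality holds, the smallest field of definition of $Y_i$ lies in $\overline{k(v_i)}\cap\overline{k(v_{i+1})}=\bar k$. In that case $Y_i$ is the whole locus of $a$ over $\bar k$. Until this happens the dimension increases at each step, since the $Y_i$ are irreducible. This proves the first part.

For the second part, fix such an $m$ that is odd. Let $g$ be an automorphism of $\Omega$ fixing $\bar k(w_0,\ldots,w_{m-1})$, and let $g_i=\sigma_i^{-1}g\sigma_i$ for $i<m$. Each $g_i$ fixes $w$. The maps $g_{i-1}$ and $g_i$ agree on $\overline{k(z)}$ for odd $i$, and on $\overline{k(a)}$ for even $i$. Therefore
$$g_0\,g_1^{-1}g_2\,g_3^{-1}\cdots g_{m-1}$$
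fixes $w$, acts as $g_0$ on $\overline{k(a)}$, and acts as $g_{m-1}$ on $\overline{k(z)}$.

Identify $G(v_m)$ with $G(z)$ using $\sigma_{m-1}$. We have shown that the image of $G(w)$ contains the image of
$$G(w_0,\ldots,w_{m-1})\to G(v_0,v_m)\to G(v_0)\times G(v_m).$$
The first map has open image. The second is onto by the first part. ∎

Openness does not suffice for expansion. For odd $q$, the graph $y^2=az$ on nonzero vertices satisfies (5), but it joins squares only to squares. We need the image to be the whole product.

**Lemma 4.6.** *Let $(A,B,E)$ be an algebraic graph over $k$ in which $E$ dominates both $A$ and $B$, and let $w=(a,z,y)$ be a generic point of $E$. Suppose that (5) holds and that $G(w)\to G(a)\times G(z)$ is onto. Then some nonempty principal open subset of $E$, defined over $k$, is mixing.*

*Proof.* Every dense open set below can be taken over $k$, by intersecting its Galois conjugates.

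Both projections of $E$ have irreducible generic fibers. By (V2), we may shrink $E$ so that they are flat and all their nonempty fibers are irreducible. Deleting the last edge of a walk is then a flat map, hence open, and its nonempty fibers are irreducible. By induction, the walks of any given length form an irreducible set. The same holds for the walks from a given vertex, if there are any. Also $\dim W_L=\omega$.

Fix an even $m\ge\max\{d_A,d_B,2\}$. Let $U$ be the set of walks of length $m$ from $A$ to $A$, and let $V$ be the set of those from $B$ to $B$. By Lemma 4.5(1), applied from each side, their endpoint maps to $A\times A$ and $B\times B$ are dominant. Let $U^\circ$ and $V^\circ$ be dense open subsets on which these maps are flat. Put $L=2m+1$ and
$$W^\circ=U^\circ\times_AE\times_BV^\circ\subseteq W_L.$$

For $(u,v)$ in a dense open subset of $(A\times B)(\bar k)$, the sets $U_u^\circ$ of walks starting at $u$ and $V_v^\circ$ of walks ending at $v$ are nonempty and irreducible. They are flat over $A$ and $B$ through their other endpoints. Hence the fiber
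$$W^\circ_{u,v}=U_u^\circ\times_AE\times_BV_v^\circ$$
is flat over $E$. Its components therefore correspond to the orbits of $G(w)$ on the components of its geometric fiber over $w$.

That geometric fiber is the product of the fiber of $U_u^\circ$ over $a$ and the fiber of $V_v^\circ$ over $z$. The groups $G(a)$ and $G(z)$ act transitively on the components of the respective factors. By surjectivity there is exactly one orbit. So $W^\circ_{u,v}$ is nonempty and irreducible.

Restrict to a smaller dense open set of pairs $(u,v)$ over which these fibers have dimension $\omega-d_A-d_B$. Let $W'$ be its preimage in $W^\circ$. The set $W_L\setminus W'$ has dimension less than $\omega$. It therefore satisfies the second condition of Definition 4.1 over some dense open sets $A_0\subseteq A$ and $B_0\subseteq B$.

Finally, replace $E$ by a nonempty principal open subset lying over $A_0\times B_0$. The second condition now holds everywhere. The surviving walks are open and dense in $W_L$, so their intersection with $W'$ still satisfies the first condition. ∎

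## 5 Lower bounds for definable classes

We use the notation of Section 2.3. The coefficients $c$ of $\Phi$ lie in $F_0$ and are omitted. By (F), fix closed sets $Y^+$ and $Y^-$ whose $F$-points project, with finite fibers, onto the pairs satisfying $\Phi$ and $\neg\Phi$ respectively.

**Definition 5.1.** Let $k\subseteq F$ be countable and relatively closed. Pairs $(a^+,z^+)$ and $(a^-,z^-)$ from $F$ are *twins over $k$* if:

- the first satisfies $\Phi$ and the second does not;
- $a^+\equiv_ka^-$ and $z^+\equiv_kz^-$;
- both pairs satisfy (5).

Twins can be lifted to a common pair of finite covers on which Lemma 4.6 applies.

**Lemma 5.2.** *Let $(a^\pm,z^\pm)$ be twins over $k$, and let $y^\pm$ be finite tuples from $\overline F$. There are finite tuples $\tilde a^\pm,\tilde z^\pm$ from $F$ with the following properties.*

1. *The tuple $\tilde a^\pm$ extends $a^\pm$ and is algebraic over $k(a^\pm)$. The same holds for $\tilde z^\pm$ and $z^\pm$.*
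2. *The tuples $\tilde a^+,\tilde a^-$ have the same locus $A$ over $k$, and $\tilde z^+,\tilde z^-$ have the same locus $B$.*
3. *For both signs, $G(\tilde a^\pm,\tilde z^\pm,y^\pm)\to G(\tilde a^\pm)\times G(\tilde z^\pm)$ is onto.*

*Proof.* Fix a sign and omit it. By Lemma 4.5(2), the image of $G(a,z,y)$ contains a product of open subgroups of $G(a)$ and $G(z)$. The group $G(\tilde a,\tilde z,y)$ is the preimage of $G(\tilde a)\times G(\tilde z)$. So the third property holds as soon as $\bar k(\tilde a)$ and $\bar k(\tilde z)$ contain certain finite extensions of $\bar k(a)$ and $\bar k(z)$.

Apply (3) to the relative algebraic closure of $k(a)$ in $F$. It shows that this field together with $\bar k$ generates $\overline{k(a)}$. Thus every sufficiently large tuple $\tilde a$ from it works. The same is true for $z$.

Since $a^+\equiv_ka^-$, the map $a^+\mapsto a^-$ extends to a $k$-isomorphism between the two relative algebraic closures. Choose sufficiently large tuples $\tilde a^\pm$ that correspond under it, and do the same for $\tilde z^\pm$. ∎

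The initial coordinates of a vertex of $A$ name a concept. Those of a vertex of $B$ name a point of the domain.

### 5.1 Distribution-independent learning

A *link* is a formula over $F_0$ of the form $\exists b\,(\alpha(a,b)\wedge\beta(z,b))$, where $\alpha$ has boundedly many solutions $b$ for each $a$, and $\beta$ has boundedly many for each $z$. List these solutions in any order, padding the two lists with different dummy symbols. The link then becomes a disjunction of boundedly many equality tests.

**Lemma 5.3.** *If $\Phi$ is not equivalent in $F$ to a Boolean combination of links, then twins exist.*

*Proof.* For each finite set of links, there are a positive and a negative pair that agree on them. There are only countably many links. By saturation, some positive pair $(a^+,z^+)$ and negative pair $(a^-,z^-)$ agree on all of them.

For a pair $(a,z)$ from $F$, put
$$I(a,z)=\overline{F_0(a)}\cap\overline{F_0(z)}.$$
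The conjugates over $F$ of an element of $I(a,z)$ also lie in $I(a,z)$, and hence so do the coefficients of its minimal polynomial over $F$. Thus $I(a,z)$ is the algebraic closure of the relatively closed field $I(a,z)\cap F$. Its transcendence degree over $F_0$ is finite and depends only on the locus of $(a,z)$ over $F_0$.

Let $k=I(a^+,z^+)\cap F$, enumerated as a sequence $b$. Take any formula true of $(a^+,b)$ and any formula true of $(z^+,b)$. They involve finitely many entries of $b$, each algebraic over both $F_0(a^+)$ and $F_0(z^+)$. Adding the corresponding polynomial equations, with nonvanishing leading coefficients, turns the two formulas into a link. The negative pair satisfies this link too. By saturation there is a sequence $b'$ such that
$$(a^-,b')\equiv_{F_0}(a^+,b),\qquad(z^-,b')\equiv_{F_0}(z^+,b).$$
This embeds $k$ into $I(a^-,z^-)$. By symmetry, $I(a^+,z^+)$ and $I(a^-,z^-)$ have the same transcendence degree.

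By saturation again, choose $(a',z')$ with $(a',z',b)\equiv_{F_0}(a^-,z^-,b')$. This pair is negative, and it satisfies $a'\equiv_ka^+$ and $z'\equiv_kz^+$. The field $I(a',z')$ contains $k$ and has the same transcendence degree, so it equals $\bar k$. Hence $(a^+,z^+)$ and $(a',z')$ are twins over $k$. ∎

**Theorem 5.4.** *For every $\Phi$ there is $K_1$ such that each class defined by $\Phi$ over $\mathbb F_q$ is $K_1$-equational or has a $(\sqrt{K_1/q},1/2)$-hard family.*

*Proof.* Otherwise choose, for each $i$, a field $F_i$ and coefficients for which the claim fails with $K_1=i$. A class with $m$ indices is $m$-equational, using one test for each index. Hence $|F_i|\to\infty$.

Form the ultraproduct $F$. If $\Phi$ were a Boolean combination of links in $F$, then almost all of the classes would be $K$-equational for one fixed $K$. This contradicts their choice, so Lemma 5.3 gives twins over some field $k$.

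Choose $y^\pm$ from $F$ with $(a^\pm,z^\pm,y^\pm)\in Y^\pm$, and apply Lemma 5.2. The loci over $k$ of $(\tilde a^\pm,\tilde z^\pm,y^\pm)$ are algebraic graphs on the same vertex sets $A,B$. By Lemma 4.6 they contain mixing graphs $E^\pm$. These project into $Y^\pm$. So every rational edge of $E^+$ joins a concept to a positive point, and every rational edge of $E^-$ joins it to a negative point.

For almost all $i$ we obtain mixing graphs over $\mathbb F_q=F_i$ with the same property. Their complexity, and all constants below, are independent of $i$.

Let $P$ be uniform on $B(\mathbb F_q)$. For either graph, let $R=q^{d_A-d_E}N$. By Theorem 4.2 and (V1), every real function $g$ on $B(\mathbb F_q)$ satisfies
$$\mathbf E_{u\in A(\mathbb F_q)}\Big((Rg)(u)-\frac{|B(\mathbb F_q)|}{q^{d_B}}P[g]\Big)^2=O(1/q)\cdot P[g^2].\tag{6}$$
Take $g=1$. For all but an $O(1/q)$ fraction of the vertices $u$, the row sum of $R$ is at least $1/2$ in both graphs. Call these vertices good, and let $P_u^\pm$ be their rows, normalized to be distributions. Applying (6) to $g-P[g]$ gives
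$$\mathbf E_{u\text{ good}}\big(P_u^\pm[g]-P[g]\big)^2=O(1/q)\cdot P[g^2].\tag{7}$$

Define $D_u$ by choosing a uniform label $\pm$ and then the point named by a sample from $P_u^\pm$. This distribution is labeled correctly by the concept named by $u$. Let $D_0$ have the point named by a sample from $P$ and an independent uniform label. Let $\mu$ be uniform over the good vertices.

Averaging (7) over the two labels proves (2) with $\lambda^2=O(1/q)$. For large $i$ this contradicts the choice of $F_i$. ∎

### 5.2 Distribution-specific learning

**Theorem 5.5.** *For every $\Phi$ there is $K_2$ such that each class defined by $\Phi$ over $\mathbb F_q$ has VC dimension at most $K_2$ or has a $(\sqrt{K_2/q},1/K_2)$-hard family with fixed marginal.*

*Proof.* Again take an ultraproduct of counterexamples. The class defined in $F$ has infinite VC dimension.

*Independent twins.* By Ramsey's theorem and saturation, there is a sequence $b_j=(a_j,z_j)$, indiscernible over $F_0$, such that $\Phi(a_j,z_{j'})$ holds exactly when $j<j'$. We index it by two consecutive copies of $\mathbb N$. Let $k$ be the relative algebraic closure of the field generated by $F_0$ and the first half of the sequence. Let $(a,z)$ and $(a',z')$ be the first two terms of the second half.

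An infinite sequence that is indiscernible over a set is also indiscernible over its algebraic closure. Hence $(a,z)\equiv_k(a',z')$. The transcendence degree of a term over $F_0$ and $m$ earlier terms depends only on $m$ and is eventually constant. Hence $(a,z)$ and $(a',z')$ are independent over $k$. It follows that
$$(a^+,z^+)=(a,z'),\qquad(a^-,z^-)=(a',z)$$
are twins, and that the two entries of each pair are independent.

*Counting witnesses.* Apply Lemma 5.2, with $y^+$ listing all geometric points of the fiber of $Y^+$ over $(a^+,z^+)$ and with $y^-$ empty. Both pairs $(\tilde a^\pm,\tilde z^\pm)$ are generic points of $A\times B$.

Let $M$ bound the fibers of $Y^\pm$. For $1\le j\le M$, let $Y_j$ consist of the tuples $(u,v,y_1,\ldots,y_j)$ in which $(u,v)\in A\times B$ and each $y_l$ lies in the fiber of $Y^+$ named by $(u,v)$.

Consider a component of $Y_j$ that dominates $A\times B$. It has dimension $d\doteq d_A+d_B$. It also has a generic point $(\tilde a^+,\tilde z^+,y_1,\ldots,y_j)$ in which every $y_l$ occurs in $y^+$. It therefore satisfies the surjectivity hypothesis of Lemma 4.6. If it is defined over $k$, it contains a dense open mixing graph. If it is not, its $F$-points also lie on a different conjugate component, and so in a set of smaller dimension.

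Thus, outside a proper closed subset of $A\times B$, the set $Y_j(F)$ is a disjoint union of the edge sets of some number $\rho_j$ of mixing graphs, each with $d_E=d$.

Pass to $\mathbb F_q=F_i$, and let $n(u,v)\in\{0,\ldots,M\}$ count the rational points in the fiber of $Y^+$. The exceptional subset contributes $O(q^{d-1})$ bounded entries. Theorem 4.2 therefore gives
$$\big\|(n(u,v)^j)_{u,v}-\rho_j\mathbf 1\big\|=O(q^{(d-1)/2}).$$
On $\{0,\ldots,M\}$, the indicator of $n>0$ is a polynomial of degree at most $M$. So the $0/1$ label matrix $S$ on $A(\mathbb F_q)\times B(\mathbb F_q)$ satisfies
$$\|S-\rho\mathbf 1\|=O(q^{(d-1)/2})\tag{8}$$
for a constant $\rho$ that does not depend on $i$.

For each sign, extend $(\tilde a^\pm,\tilde z^\pm)$ by an $F$-point of its fiber in $Y^\pm$. The locus over $k$ is irreducible of dimension $d$. By (V1), each label occupies at least a $1/M-o(1)$ fraction of $S$. Hence $1/M\le\rho\le1-1/M$.

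*The hard family.* Let $P$ be the distribution of the point named by a uniform vertex of $B(\mathbb F_q)$. For a uniform $u\in A(\mathbb F_q)$, let $D_u$ be $P$ labeled by the concept named by $u$. Let $D_0$ have marginal $P$ and an independent label that is positive with probability $\rho$. Identifying vertices with the points they name,
$$D_u[\phi]-D_0[\phi]=\mathbf E_v\big[(S(u,v)-\rho)(\phi(v,1)-\phi(v,-1))\big].$$
By (8) and the bounds on $\rho$, inequality (2) holds with $\lambda^2=O(1/q)$. This is a contradiction for large $i$. ∎

*Proof of Theorem 1.1.* Take $K$ sufficiently large in terms of $\Phi$, $K_1$ and $K_2$. Classes over fields with $q<12K_2^3$ have bounded size, so they are $K$-equational. All $K$-equational classes have type I by Lemma 3.1.

Every other class satisfies (1), by Theorem 5.4 and Lemma 2.2. If its VC dimension is at most $K$, it has type II by Section 3. Otherwise apply Theorem 5.5 and Lemma 2.2 with $\gamma=1/(2K_2)$. For the resulting fixed marginal,
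$$9tn\ge\frac{2q}{3K_2}-4K_2^2\ge\frac{q}{3K_2}.$$
So the class has type III. ∎

## 6 Applications

### 6.1 Other complexity measures

We view a class as the sign matrix $(f_a(z))_{a,z}$. For private learning we fix small constant accuracy, confidence and privacy parameters.

**Corollary 6.1.** *Fix $\Phi$. For classes of type I, margin complexity, sign-rank, public-coin communication complexity and the sample complexity of pure differentially private learning are $O(1)$. For all other classes, the first two are $\Omega(\sqrt q)$ and the last two are $\Theta(\log q)$.*

*Proof.* Suppose the class is $K$-equational. Expand $g$ as a multilinear polynomial. Its coefficients have total absolute value at most $3^K$. Each monomial is itself an equality test, and hence an inner product of unit vectors. So the margin is at least $3^{-K}$. Hashing gives a one-way protocol of constant cost.

For sign-rank we use the induction of [HHP+22]. Suppose that $S_1$ and $S_0$ sign-represent the functions obtained by setting the last test to true and to false. Encode the values of $u_K$ and $v_K$ as real numbers. For large $C$, the matrix
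$$S_1(a,z)+C\,(u_K(a)-v_K(z))^2S_0(a,z)$$
sign-represents the class. Hence the sign-rank is at most $4^K$.

Any other class has a $(\lambda,1/2)$-hard family with $\lambda=O(q^{-1/2})$. Let $w_f$ and $\psi(z,b)$ be vectors of norm at most $1$. Applying (2) to each coordinate and then the Cauchy–Schwarz inequality gives
$$\big|\mathbf E_\mu\langle w_f,D[\psi]-D_0[\psi]\rangle\big|\le\lambda.\tag{9}$$
For $\psi(z,b)=b\,v_z$ we have $D_0[\psi]=0$. So the margin is at most $\lambda$. Taking $w_f,v_z\in\{0,1\}$ shows that the discrepancy is also at most $\lambda$. The communication complexity is therefore $\Omega(\log q)$, and sending $a$ takes $O(\log q)$ bits. Both statements about privacy follow, since pure private sample complexity equals public-coin one-way communication complexity up to constant factors [FX15].

Finally, suppose the sign-rank is $r$. Repeat columns so that there are at least $r$ of them and their uniform distribution induces $P$. Perturb their vectors into general position. By Forster's theorem [For02], a linear change of coordinates and normalization make them unit vectors with second moment $I/r$. Transform and normalize the concept vectors accordingly.

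Let $v_z$ be the vector of a random copy of $z$. Apply (9) to $b\,\mathbf E[v_z]$ and to $\mathbf E[v_z\otimes v_z]$. Since $b\langle w_f,v_z\rangle\ge\langle w_f,v_z\rangle^2$ on correctly labeled examples, we get $\lambda\ge1/r-\lambda$. Thus $r\ge1/(2\lambda)$. ∎

### 6.2 A combinatorial test for hardness

**Corollary 6.2.** *Let $K$ be the constant of Theorem 1.1. Suppose that some $m_1\times m_2$ submatrix of the class has more than $8^Ks(m_1+m_2)$ positive entries and contains no all-positive $s\times s$ submatrix. Then (1) holds.*

*Proof.* We rule out type I. Fix an outcome $e\in\{0,1\}^K$ of the tests with $g(e)=1$. For each $j$ with $e_j=0$, independently color the possible values red or blue at random. Keep the rows for which all these $u_j$ are red and the columns for which all these $v_j$ are blue.

Each entry with outcome $e$ survives with probability at least $4^{-K}$. The surviving entries with that outcome form all-positive rectangles with disjoint rows and columns, indexed by the values in the remaining tests. Each rectangle has a side shorter than $s$, so together they contain at most $s(m_1+m_2)$ entries. Summing over $e$ bounds the number of positive entries by $8^Ks(m_1+m_2)$. ∎

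For example, suppose the class contains the indicators of $m$ distinct irreducible plane curves over $\mathbb F_q$ of degree at most $d$. Any two meet in at most $d^2$ points. For large $q$, each has at least $q/2$ points. The corollary applies with $s=d^2+1$ as soon as $q$ and $m/q$ exceed a constant depending on $\Phi$ and $d$.

A quantifier-free formula defines classes of bounded VC dimension. Each of these classes that is not of type I therefore exhibits the separation between known and unknown marginals that [Fel17] found for lines.

## 7 Conclusions

Among classes defined by a fixed formula over a large finite field, statistical queries efficiently learn only the Boolean combinations of equality tests when the marginal is unknown. Every other class costs at least as much as lines, up to a constant factor.

The constant in Theorem 4.2 is explicit, but the constant in Theorem 1.1 comes from compactness. An effective version would allow the degree and the number of variables to grow with $q$. We also leave open which exponents larger than $1$ can occur as the optimal cost of a definable class.
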